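# A Short Proof of Asymptotic Security using Bayesian Defense Mechanisms in Finite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the asymptotic security theorem of Sasahara and Sandberg. The setting is a pure-strategy signaling game on a finite Markov decision process, in which a Bayesian defender faces a sender who is either benign or malicious. Suppose that different actions induce different transition laws, that the malicious type has positive prior probability, and that the utilities are detection-averse. The theorem states that, at every equilibrium, the malicious sender almost surely acts as the benign one from some time on. The original proof combines two submartingales, Doob's convergence theorem, and the conditional Borel–Cantelli lemma. We replace all of these by one telescoping sum, built from a classical identity for the square root of the posterior odds. The same sum shows that the belief in the true type has a positive limit whenever its prior is positive.

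**Index Terms**—Bayesian methods, game theory, Hellinger distance, security, stochastic systems.

## I. Introduction

An intruder in a control system cannot change its stochastic dynamics without leaving statistical evidence. A defender who knows the model can accumulate this evidence by Bayes' rule. Sasahara and Sandberg [1, Theorem 3] turned this observation into a security guarantee for finite systems in which distinct actions have distinct effects. If the defender's initial suspicion is positive, an attacker who avoids being identified with certainty must eventually stop attacking.

The difficulty is that both players may use the entire history, so the state need not be Markov or ergodic. The proof in [1] handles this in four stages.

1. Jensen's inequality shows that the belief is a submartingale, and Doob's theorem gives its limit.
2. The same two tools, applied to the logarithm of the belief, show that the limit is positive.
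3. Hence the Bayes factors tend to one and, under detection aversion, the two types assign asymptotically equal probabilities to the *realized* transitions.
4. The conditional Borel–Cantelli lemma converts this into a statement about entire transition laws, and thus about actions.

This raises a question: *Can asymptotic security be read directly from Bayes' rule?*

We show that it can. At each step, the square root of the odds against the true type loses a fraction of its value in expectation. That fraction is exactly the squared Hellinger distance between the transition laws of the two types. A nonnegative quantity cannot lose more than it starts with, so the losses are summable. The Hellinger distance already compares entire laws, which makes stages 3 and 4 unnecessary. Stages 1 and 2 follow from the same sum, because the belief does not move while the two laws agree. The only limit theorem used is monotone convergence.

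### Related Work

The model, the definitions, and the security theorem are due to [1]. That paper also describes the alternative between detection and eventually nominal behavior, and notes that the belief stays fixed while the attack is paused. None of its results is used here. We do not revisit its application to bluffing [1, Theorem 4].

Square roots of likelihood ratios are a classical tool. They underlie Kakutani's theorem on product measures [2] and its extension to dependent processes by Kabanov, Liptser, and Shiryaev [3]. The closest precedent for our calculation is Walker [4, proof of Theorem 4], where the one-step identity (7) appears for i.i.d. data. There the distance is bounded below at every step, which gives geometric decay. In our setting it may vanish at times chosen by the attacker, so we sum the decrements instead. For Markov decision processes, Duan *et al.* [5] show that the Bhattacharyya coefficient of two candidate models is monotone in time. They also characterize asymptotically perfect detection by infinitely many visits to informative state-action pairs.

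Two other known methods can be adapted to the problem. In reputation theory, Cripps, Mailath, and Samuelson [6] obtain a similar alternative from martingale convergence. The entropy method of Solomonoff [7], Hutter [8], and Gossner [9] avoids martingale convergence by bounding an expected sum, a pattern that we follow. Applied here, it would need the chain rule for relative entropy, a Pinsker-type inequality, and a passage from the Bayes mixture to the benign law. A single exact identity takes the place of these three steps below.

Our contribution is thus the short, self-contained derivation. The square-root identity itself is not new.

### Organization and Preliminaries

Section II illustrates the idea and recalls the game. Section III states the results, and Section IV concludes. All proofs are in the appendix.

Time is indexed by $k=0,1,\ldots$, and $x_{0:k}$ stands for $(x_0,\ldots,x_k)$. For nonnegative random variables $Y_k$,

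$$
\sum_{k=0}^\infty \mathbb E[Y_k]<\infty\quad\Longrightarrow\quad Y_k\to0\ \ \text{a.s.} \tag{1}
$$

Indeed, by monotone convergence $\sum_k Y_k$ has finite mean, so it is almost surely finite.

## II. Modeling using Stochastic Signaling Games

### A. Motivating Example

In the numerical example of [1], the normal state becomes abnormal with probability $0.2$ under the benign action and $0.3$ under the malicious one. Suppose that the attacker takes the malicious action where a benign sender would not. The odds in favor of "benign" are then multiplied by $2/3$ with probability $0.3$ and by $8/7$ with probability $0.7$.

The mean of this factor is exactly one, so the expected odds do not register the attack. The mean of its square root, however, is

$$
\sqrt{0.3\cdot0.2}+\sqrt{0.7\cdot0.8}\approx0.993<1 .
$$

On the square-root scale, each such attack costs a fixed proportion of the attacker's remaining credibility on average.

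### B. Game Formulation

We recall the game of [1]. The system is a Markov decision process $\mathcal M=(\mathcal X,\mathcal A,\mathcal R,P,P_0)$. The finite sets $\mathcal X$, $\mathcal A$, and $\mathcal R$ contain the states, the sender's actions, and the reactions of the receiver (the defender). The transition probability is $P(x'|x,a,r)$, and $P_0$ is the initial distribution.

**Assumption 1.** For all $x\in\mathcal X$, $r\in\mathcal R$, and $a\ne a'$ in $\mathcal A$, the distributions $P(\cdot|x,a,r)$ and $P(\cdot|x,a',r)$ are different.

The sender has a private type in $\Theta=\{\theta_{\rm b},\theta_{\rm m}\}$, benign or malicious, with prior $\pi_0$. A strategy profile $s$ consists of arbitrary maps

$$
s^{\rm s}_k:\Theta\times\mathcal X^{k+1}\to\mathcal A,\qquad s^{\rm r}_k:\mathcal X^{k+1}\to\mathcal R .
$$

Since strategies are pure, this form also covers dependence on a player's own past moves. For the state sequence $(X_k)$ and each type $\theta$, put

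$$
A^\theta_k:=s^{\rm s}_k(\theta,X_{0:k}),\qquad R_k:=s^{\rm r}_k(X_{0:k}),\qquad p^\theta_k(x):=P(x|X_k,A^\theta_k,R_k).
$$

These are functions of $X_{0:k}$, whichever type is the true one.

Let $\mathbb P^s_\theta$ and $\mathbb E^s_\theta$ denote probability and expectation when the true type is $\theta$. Under $\mathbb P^s_\theta$, the state $X_0$ has law $P_0$, and $X_{k+1}$ has conditional law $p^\theta_k$ given $X_{0:k}$. The receiver's belief starts at $\pi^\theta_0=\pi_0(\theta)$ and is updated by

$$
\pi^\theta_{k+1}=\frac{p^\theta_k(X_{k+1})\,\pi^\theta_k}{\sum_{\phi\in\Theta}p^\phi_k(X_{k+1})\,\pi^\phi_k}. \tag{2}
$$

If $\pi_0(\theta)>0$, induction shows that the numerator is positive along every history of positive $\mathbb P^s_\theta$-probability. On those histories the belief is well defined and $\pi^\theta_k>0$.

Finally, let $U=(U^{\rm s},U^{\rm r})$ be the players' instantaneous utilities on $\Theta\times\mathcal X\times\mathcal A\times\mathcal R$, and let $\mathcal S$ be the set of admissible profiles. These data define the game $\mathcal G_1=(\mathcal M,\mathcal S,U,\Theta,\pi_0)$. A profile in $\mathcal S$ is a *perfect Bayesian equilibrium* (PBE) if, after every state history, the receiver and each sender type play best responses for their long-run expected average utilities. As in [1], equilibrium enters the argument only through Definition 1 below.

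## III. Analysis: Asymptotic Security

### A. Belief's Asymptotic Behavior

Fix a profile $s$ and a true type $\theta$ with $\pi_0(\theta)>0$. We track the square root of the odds against $\theta$,

$$
Z_k:=\sqrt{\frac{1-\pi^\theta_k}{\pi^\theta_k}},\qquad\text{so that}\qquad \pi^\theta_k=\frac1{1+Z_k^2}.
$$

The difference between the two types at step $k$ is measured by the squared Hellinger distance

$$
H_k:=\frac12\sum_{x\in\mathcal X}\Big(\sqrt{p^{\theta_{\rm m}}_k(x)}-\sqrt{p^{\theta_{\rm b}}_k(x)}\Big)^2
=1-\sum_{x\in\mathcal X}\sqrt{p^{\theta_{\rm m}}_k(x)\,p^{\theta_{\rm b}}_k(x)} . \tag{3}
$$

It is nonnegative and vanishes exactly when $p^{\theta_{\rm m}}_k=p^{\theta_{\rm b}}_k$. It is also a fixed function of $(X_k,A^{\theta_{\rm m}}_k,A^{\theta_{\rm b}}_k,R_k)$, which ranges over a finite set. Hence there is a constant $\eta>0$, depending only on $\mathcal M$, such that

$$
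H_k>0\quad\Longrightarrow\quad H_k\ge\eta . \tag{4}
$$

The analysis rests on one estimate.

**Lemma 1.** In $\mathcal G_1$, for every profile $s$ and every type $\theta$ with $\pi_0(\theta)>0$,

$$
\sum_{k=0}^\infty\mathbb E^s_\theta[H_kZ_k]\le Z_0 . \tag{5}
$$

By (1), the product $H_kZ_k$ tends to zero almost surely. The gap (4) then leaves two possibilities.

**Theorem 1.** In $\mathcal G_1$, for every profile $s$ and every type $\theta$ with $\pi_0(\theta)>0$, at least one of the following holds $\mathbb P^s_\theta$-almost surely:

- (i) $p^{\theta_{\rm m}}_k=p^{\theta_{\rm b}}_k$ for all large $k$, and the sequence $\pi^\theta_k$ is eventually constant and positive;
- (ii) $\pi^\theta_k\to1$.

In particular, $\pi^\theta_\infty:=\lim_k\pi^\theta_k$ exists and is positive $\mathbb P^s_\theta$-almost surely.

The last sentence recovers [1, Theorems 1 and 2]. Neither Assumption 1 nor equilibrium has been needed so far.

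### B. Asymptotic Security

The next two notions are those of [1, Definitions 1 and 2].

**Definition 1 (Detection-averse Utilities).** The utilities of $\mathcal G_1$ are *detection-averse* if every PBE $s$ satisfies $\pi^{\theta_{\rm m}}_\infty<1$, $\mathbb P^s_{\theta_{\rm m}}$-almost surely.

**Definition 2 (Asymptotically Benign Strategy).** A profile $s$ is *asymptotically benign* if, $\mathbb P^s_{\theta_{\rm m}}$-almost surely, $A^{\theta_{\rm m}}_k=A^{\theta_{\rm b}}_k$ for all large $k$. In terms of the Kronecker delta, this means $\delta(A^{\theta_{\rm m}}_k,A^{\theta_{\rm b}}_k)\to1$.

Detection aversion excludes case (ii), which gives the main theorem under its original hypotheses.

**Theorem 2** ([1, Theorem 3])**.** Suppose that $\mathcal G_1$ satisfies Assumption 1, has detection-averse utilities, and has $\pi_0(\theta_{\rm m})>0$. Then all of its PBEs are asymptotically benign.

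## IV. Conclusion

For the finite two-type game of [1], a single telescoping sum shows that a positive initial belief in the true type converges to a positive limit. Under Assumption 1 and detection aversion, the same sum gives asymptotic security. The argument uses neither martingale convergence nor the conditional Borel–Cantelli lemma, and it allows arbitrary history dependence and zero transition probabilities.

## Appendix: Proofs of Propositions

*Proof of Lemma 1:* Let $\theta'$ be the other type, and consider only histories of positive $\mathbb P^s_\theta$-probability. On these, each $Z_k$ takes finitely many finite values, so all expectations below are finite sums. Dividing (2) for $\theta'$ by (2) for $\theta$ and taking square roots gives

$$
Z_{k+1}=Z_k\sqrt{\frac{p^{\theta'}_k(X_{k+1})}{p^\theta_k(X_{k+1})}} . \tag{6}
$$

Averaging over $X_{k+1}$, whose conditional law is $p^\theta_k$, we obtain

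$$
\mathbb E^s_\theta[Z_{k+1}\mid X_{0:k}]
=Z_k\sum_{x:\,p^\theta_k(x)>0}\sqrt{p^\theta_k(x)\,p^{\theta'}_k(x)}
=(1-H_k)Z_k . \tag{7}
$$

The last equality is (3), since the omitted terms are zero. Taking expectations and summing over $k<n$ yields

$$
\sum_{k=0}^{n-1}\mathbb E^s_\theta[H_kZ_k]
=\sum_{k=0}^{n-1}\big(\mathbb E^s_\theta[Z_k]-\mathbb E^s_\theta[Z_{k+1}]\big)
=Z_0-\mathbb E^s_\theta[Z_n]\le Z_0 .
$$

Letting $n\to\infty$ proves (5). ∎

*Proof of Theorem 1:* By Lemma 1 and (1), almost every path satisfies $H_kZ_k\to0$, as well as (6) for all $k$. Fix such a path. By (6), $Z_{k+1}=Z_k$ whenever $H_k=0$.

If $H_k=0$ for all large $k$, then $Z_k$ is eventually constant and finite, and (i) holds.

Otherwise, for each $k$ let $\tau(k)$ be the first index $j\ge k$ with $H_j>0$. Then (4) gives

$$
Z_k=Z_{\tau(k)}\le\frac{H_{\tau(k)}Z_{\tau(k)}}{\eta}\longrightarrow0 ,
$$

and (ii) holds. ∎

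*Proof of Theorem 2:* Let $s$ be a PBE, and apply Theorem 1 with $\theta=\theta_{\rm m}$. By detection aversion, case (ii) has probability zero. Hence, $\mathbb P^s_{\theta_{\rm m}}$-almost surely,

$$
P(\cdot|X_k,A^{\theta_{\rm m}}_k,R_k)=P(\cdot|X_k,A^{\theta_{\rm b}}_k,R_k)
$$

for all large $k$. By Assumption 1, $A^{\theta_{\rm m}}_k=A^{\theta_{\rm b}}_k$ for all those $k$. ∎
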